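# A short proof that ReLU nets adapt to intrinsic dimensionality beyond the domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cloninger and Klock showed that a Hölder function of the projection onto a $d$-dimensional manifold can be approximated by ReLU networks at the $d$-dimensional rate, uniformly on a full-dimensional tube around the manifold. We give a short, self-contained proof of this theorem. The approximant is a difference of two minima of affine functions, so a ReLU network computes it exactly. It needs no partition of unity and no approximate squaring, multiplication or division. The proof keeps the full generality of the theorem, gives explicit constants, and removes all logarithmic factors from the number of parameters.

**Keywords:** deep ReLU nets, approximation theory, noisy manifold models, reach, min-affine functions

## 1 Introduction

The size of a ReLU network that approximates a Hölder function on $[0,1]^D$ generally grows exponentially with $D$ [20]. If the domain is a $d$-dimensional submanifold $\mathcal M$, then $d$ takes the place of $D$ in the rate [4, 11, 12]. Cloninger and Klock [5] proved that a low-dimensional domain is not needed for this effect. It is enough that the target has the form

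$$f(x)=g(\pi_{\mathcal M}(x)),\qquad \pi_{\mathcal M}(x)=\operatorname*{argmin}_{z\in\mathcal M}\|x-z\|, \tag{1}$$

on a tube whose radius is a fixed fraction $q<1$ of the local reach of $\mathcal M$.

### 1.1 Main goals

Our aim is a simple proof of their main result, [5, Theorem 6]. The original argument compares geodesic distances with tangential coordinates and builds bump functions from these coordinates. It then bounds the sum of the bumps from both sides, and approximates the normalized bumps by subnetworks for squares, products and reciprocals.

We replace all of these steps by one formula. Given an $\varepsilon$-net $z_1,\dots,z_K$ of $\mathcal M$, let

$$F(x):=\frac1{\varepsilon^2}\Big(\min_{\ell}\big\{\|x-z_\ell\|^2+\varepsilon^2g(z_\ell)\big\}-\min_{\ell}\|x-z_\ell\|^2\Big). \tag{2}$$

The term $\|x\|^2$ cancels, which leaves two minima of affine functions. Moreover, $F(x)$ lies between the values of $g$ at the two minimizers, and both minimizers are within $\mathcal O(\varepsilon)$ of $\pi_{\mathcal M}(x)$.

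### 1.2 Motivating examples

**Two points.** Let $K=2$, $g(z_1)=0$ and $g(z_2)=1$. Then $F$ is the affine function $\varepsilon^{-2}(\|x-z_1\|^2-\|x-z_2\|^2)$, clipped to $[0,1]$. It is the nearest-neighbor rule with the jump replaced by a ramp.

**The circle.** If $v,z$ lie on the unit circle and $x=sv$ with $s>0$, then $\|x-z\|^2-\|x-v\|^2=s\|z-v\|^2$. Thus differences of squared distances from $x$ locate its projection $v$, even if $x$ is far from the circle. Lemma 1 extends this to every manifold.

### 1.3 Contributions

For $\alpha$-Hölder $g$ and uniform error $\mathcal O(\varepsilon^\alpha)$, the network dimensions compare as follows. Constants independent of $D$ and $\varepsilon$ are omitted.

| | Cloninger and Klock [5] | Theorem 5 |
|---|---|---|
| layers | $\log(D)\log^2(\varepsilon^{-1})$ | $\log(\varepsilon^{-1})$ |
| width | $D\varepsilon^{-d}$ | $D\vee\varepsilon^{-d}$ |
| nonzero parameters | $D\log(D)\log^2(\varepsilon^{-1})\,\varepsilon^{-d}$ | $D\varepsilon^{-d}$ |
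| largest parameter | $D\vee\varepsilon^{-2}$ | $D\vee\varepsilon^{-2}$ |

The same argument gives their approximation theorem for $\pi_{\mathcal M}$ itself, [5, Theorem 7]. We do not revisit their distance-based model or their statistical applications.

We need three classical geometric facts, versions of which are also used in [5]. All three are proved in the Appendix from Brouwer's fixed point theorem and textbook properties of submanifolds. No result of [5] and no other approximation theorem is used.

### 1.4 Related work

Approximation on $\mathcal M$ itself is studied in [4, 11, 12]. Nagler and Langer [9] obtain optimal rates on more general low-dimensional sets, and on neighborhoods that shrink with the accuracy. Tubes of fixed radius are treated for autoencoders in [8] and for transformers in [13]. Wu and Maggioni [19] give an efficient estimator for model (1).

Formula (2) is not new. It is the case of squared distance cost in the interpolation that Vlastelica, Paulus, Musil, Martius and Rolínek [18, Theorem 1] introduced to differentiate combinatorial solvers. The elementary bracketing (6) below also belongs to that construction. Our contribution is to show that, at the scale $\varepsilon^2$, this interpolation approximates (1) on the whole tube.

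Cancelling $\|x\|^2$ is the standard linearization behind power diagrams [2]. Differences of max-affine functions and related classes are used for regression in [3, 15]. Among network constructions, the closest in spirit are the softmax partition of unity of Shi and Liao [14], developed for transformers on a cube or on $\mathcal M$ itself, and the ReLU relaxation of Voronoi cells in [16]. Computing a minimum by a binary tree is standard, see [1] and [5, Lemma 30].

Lemma 1 and the Lipschitz bound behind Lemma 2 are due to Federer [7, Theorem 4.8]. Our proof of Lemma 1 uses Vlasov's fixed point argument from the theory of Chebyshev sets, see [17]. Estimates like Lemmas 2 and 3 appear in [10].

### 1.5 Organization of the paper

Section 2 collects definitions and the three geometric facts. The theorem is stated in Section 3 and proved in Section 4. The geometric facts are proved in Appendix 5.

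### 1.6 General notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $\omega_d$ for the volume of the unit ball of $\mathbb R^d$. Also, $s\vee t=\max\{s,t\}$, $s\wedge t=\min\{s,t\}$ and $(t)_+=t\vee0$.

## 2 Preliminaries

### 2.1 Differential geometry and covering numbers

Throughout, $\mathcal M\subseteq[0,1]^D$ is a nonempty, connected, compact, smooth submanifold without boundary, of dimension $d\ge1$. Its tangent space at $v$ is $T_v$. The geodesic distance $d_{\mathcal M}(v,z)$ is the infimum of the lengths of curves in $\mathcal M$ from $v$ to $z$.

The medial axis $\operatorname{Med}(\mathcal M)$ is the set of points of $\mathbb R^D$ with more than one nearest point in $\mathcal M$. The local reach and the reach are

$$\tau(v):=\operatorname{dist}(v;\operatorname{Med}(\mathcal M)),\qquad \tau:=\inf_{v\in\mathcal M}\tau(v).$$

We assume $\tau>0$. For $q\in[0,1)$ we consider the tube

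$$\mathcal M(q):=\{v+u:\ v\in\mathcal M,\ u\perp T_v,\ \|u\|\le q\,\tau(v)\}.$$

**Lemma 1.** If $v,z\in\mathcal M$ and $u\perp T_v$, then

$$2\,|\langle u,z-v\rangle|\le\frac{\|u\|}{\tau(v)}\,\|z-v\|^2 .$$

For $x=v+u\in\mathcal M(q)$ we have $\|x-z\|^2-\|x-v\|^2=\|z-v\|^2-2\langle u,z-v\rangle$. Lemma 1 therefore gives

$$(1-q)\|z-v\|^2\ \le\ \|x-z\|^2-\|x-v\|^2\ \le\ 2\|z-v\|^2\qquad\text{for all }z\in\mathcal M. \tag{3}$$

In particular, $\pi_{\mathcal M}(x)=v$.

**Lemma 2.** If $v,z\in\mathcal M$ and $\|z-v\|\le\tau$, then $d_{\mathcal M}(v,z)\le2\|z-v\|$.

**Lemma 3.** For $0<\varepsilon\le\tau$, there is a set $Z\subset\mathcal M$ of at most

$$N_\varepsilon:=\frac{3^d\operatorname{Vol}(\mathcal M)}{\omega_d}\,\varepsilon^{-d}$$

points such that every point of $\mathcal M$ is within Euclidean distance $\varepsilon$ of $Z$.

The proofs are in Section 5.

### 2.2 ReLU networks

We measure networks in the same way as [5].

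**Definition 4.** A ReLU network with $L(\Phi)=L$ layers is a map $\Phi(x)=A_Ly_{L-1}+b_L$, where $y_0=x$ and $y_\ell=(A_\ell y_{\ell-1}+b_\ell)_+$ for $1\le\ell<L$. Its width $W(\Phi)$ is the largest dimension of a layer, including input and output. The number of nonzero entries of all $A_\ell$ and $b_\ell$ is $P(\Phi)$, and their largest absolute value is $B(\Phi)$.

The only piece of ReLU calculus that we need is the identity

$$s\wedge t=(s)_+-(s-t)_+\qquad\text{for }s,t\ge0. \tag{4}$$

## 3 Approximation theory

We allow vector-valued targets, since this costs no extra work.

**Model 1.** The target is $f=g\circ\pi_{\mathcal M}$ on a set $\mathcal A\subseteq\mathcal M(q)\cap[0,1]^D$, where $q\in[0,1)$. For some $\alpha\in(0,1]$ and $\Lambda\ge0$, the function $g:\mathcal M\to[0,1]^m$ satisfies

$$\|g(v)-g(z)\|_\infty\le\Lambda\,d_{\mathcal M}(v,z)^\alpha\qquad\text{for all }v,z\in\mathcal M.$$

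The case $m=1$ contains Model 1 of [5].

**Theorem 5.** Assume Model 1 and let $0<\varepsilon\le\varepsilon_0:=1\wedge\frac{\tau}{2}\sqrt{1-q}$. There is a ReLU network $\Phi$ with

$$L(\Phi)\le\log_2N_\varepsilon+3,\qquad W(\Phi)\le D\vee2(m+1)N_\varepsilon,$$

$$P(\Phi)\le2(D+6m+7)N_\varepsilon,\qquad B(\Phi)\le2D\vee\varepsilon^{-2},$$

such that

$$\sup_{x\in\mathcal A}\|f(x)-\Phi(x)\|_\infty\le\Lambda\Big(\frac{4\varepsilon}{\sqrt{1-q}}\Big)^{\alpha}. \tag{5}$$

Neither $\varepsilon_0$, nor $N_\varepsilon$, nor the error bound involves $D$. Taking $m=1$ therefore proves [5, Theorem 6], with the improved dimensions listed in Section 1.3.

Taking $m=D$, $g(v)=v$ and $\Lambda=\alpha=1$ gives the result for the projection.

**Corollary 6.** For $0<\varepsilon\le\varepsilon_0$, there is a ReLU network $\Phi$ with $L(\Phi)\le\log_2N_\varepsilon+3$, $W(\Phi)\le2(D+1)N_\varepsilon$, $P(\Phi)\le14(D+1)N_\varepsilon$ and $B(\Phi)\le 2D\vee\varepsilon^{-2}$ such that

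$$\|\pi_{\mathcal M}(x)-\Phi(x)\|_\infty\le\frac{4\varepsilon}{\sqrt{1-q}}\qquad\text{for all }x\in\mathcal M(q)\cap[0,1]^D.$$

In our network, the samples of $g$ enter only the biases of the second layer, and they do so linearly. The parameters thus depend continuously on $g$. Their number has the order $\varepsilon^{-d}$ of the lower bound for such methods on a $d$-dimensional cube [6]. In contrast to [5], the output of the network is not linear in $g$.

## 4 Proof of Theorem 5

List the points of the set $Z$ from Lemma 3 as $z_1,\dots,z_K$, with repetitions, so that $K=2^k$ and $2\le K\le2N_\varepsilon$. Define $F$ by applying (2) to each coordinate of $g$.

**1. The error of $F$.** We treat one coordinate at a time, so assume $m=1$. Let $x\in\mathcal A$, and put $v:=\pi_{\mathcal M}(x)$ and $\rho_\ell:=\|x-z_\ell\|^2-\|x-v\|^2$. Choose an index $i$ that minimizes $\rho_\ell$ and an index $j$ that minimizes $\rho_\ell+\varepsilon^2g(z_\ell)$. Then

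$$F(x)=g(z_j)+\varepsilon^{-2}(\rho_j-\rho_i).$$

The choices of $i$ and $j$ give $0\le\rho_j-\rho_i\le\varepsilon^2\big(g(z_i)-g(z_j)\big)$. Hence

$$g(z_j)\le F(x)\le g(z_i)\qquad\text{and}\qquad\rho_j\le\rho_i+\varepsilon^2. \tag{6}$$

Some point of $Z$ is within $\varepsilon$ of $v$. The upper bound in (3) thus gives $\rho_i\le2\varepsilon^2$, and so $\rho_j\le3\varepsilon^2$. The lower bound in (3) now yields

$$\|z_i-v\|\vee\|z_j-v\|\le\frac{2\varepsilon}{\sqrt{1-q}}\le\tau .$$

By Lemma 2 and the Hölder condition, both $g(z_i)$ and $g(z_j)$ are within $\Lambda(4\varepsilon/\sqrt{1-q})^\alpha$ of $g(v)=f(x)$. By (6), so is $F(x)$.

**2. A network that equals $F$ on $[0,1]^D$.** The functions

$$a_\ell(x):=\|x-z_\ell\|^2+D-\|x\|^2=D+\|z_\ell\|^2-2\langle z_\ell,x\rangle$$

are affine, and they are nonnegative on the cube. Replacing $\|x-z_\ell\|^2$ by $a_\ell(x)$ in (2) does not change $F$. The first layer computes $a_1,\dots,a_K$, using at most $(D+1)K$ parameters of absolute value at most $2D$.

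It remains to compute $m+1$ minima of $K$ nonnegative numbers: that of the $a_\ell$, and that of the $a_\ell+\varepsilon^2g(z_\ell)$ for each coordinate of $g$. We use $m+1$ parallel binary trees, each with $K-1$ gates arranged in $k$ layers. A gate consists of the two neurons $(s)_+$ and $(s-t)_+$ from (4), whose difference is formed by the next affine map.

Each input $s$ or $t$ is either a first-layer neuron plus a constant in $[0,1]$, or a difference of two neurons. A gate therefore has at most six nonzero parameters, all in $[-1,1]$. The output layer subtracts the minima as in (2), using four weights $\pm\varepsilon^{-2}$ per coordinate.

The resulting network $\Phi$ has $L(\Phi)=k+2$, $W(\Phi)\le D\vee(m+1)K$, $B(\Phi)\le2D\vee\varepsilon^{-2}$ and

$$P(\Phi)\le(D+1)K+6(m+1)(K-1)+4m\le(D+6m+7)K.$$

Since $K\le2N_\varepsilon$, the theorem follows. $\square$

**Remark 7 (bounded outputs and weights).** The bracketing in (6) holds for every $x$, because it uses only the choice of the two minimizers. Hence $\Phi$ maps the whole cube into $[0,1]^m$.

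One can also achieve $B(\Phi)\le2$. Divide $A_1$ and all biases by $2D$, and replace the output weights by $\pm1$. By positive homogeneity of the ReLU, the network then computes $\varepsilon^2F/(2D)\ge0$ on the cube. Append $r=\lceil\log_2(2D\varepsilon^{-2})\rceil$ layers, each multiplying by $(2D\varepsilon^{-2})^{1/r}\le2$. This restores $F$ and adds $mr$ parameters.

## 5 Appendix: proofs for Section 2.1

We abbreviate $\pi=\pi_{\mathcal M}$.

**Proof of Lemma 1.** We may assume $\|u\|=1$. Since $-u$ is also normal, we may drop the absolute value. For $t>0$, expanding the square shows that $v$ is a nearest point to $v+tu$ if and only if

$$2t\,\langle u,z-v\rangle\le\|z-v\|^2\qquad\text{for all }z\in\mathcal M. \tag{7}$$

It suffices to prove (7) with $t=R$, for an arbitrary $R\in(0,\tau(v))$.

The ratio $\langle u,z-v\rangle/\|z-v\|^2$ is bounded on $\mathcal M\setminus\{v\}$. Near $v$ this follows from Taylor's theorem and $u\perp T_v$, and elsewhere from the Cauchy–Schwarz inequality. So (7) holds for some $t\in(0,R)$. Put $x:=v+tu$, so that $\operatorname{dist}(x;\mathcal M)=t$.

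Let $U$ be the closed ball with center $x$ and radius $R-t$. Its points are within $R$ of $v$, so $U$ misses the medial axis. Thus $\pi$ is single-valued on $U$, and it is continuous there because $\mathcal M$ is compact. By Brouwer's theorem, some $y\in U$ satisfies

$$y=x+(R-t)\,\frac{x-\pi(y)}{\|x-\pi(y)\|}.$$

Then $x$ lies on the segment from $\pi(y)$ to $y$. For every $z\in\mathcal M$ it follows that

$$\|x-z\|\ge\|y-z\|-\|y-x\|\ge\|y-\pi(y)\|-\|y-x\|=\|x-\pi(y)\|.$$

Hence $\pi(y)=\pi(x)=v$, and the fixed point equation becomes $y=v+Ru$. This is (7) with $t=R$. $\square$

**Proof of Lemma 2.** Let $y,y'$ lie on the segment from $v$ to $z$. They are within $\tau/2$ of $\mathcal M$, so they have unique nearest points $p,p'$, and $y-p\perp T_p$, $y'-p'\perp T_{p'}$. Applying Lemma 1 at $p$ and at $p'$ gives

$$\begin{aligned}\|p'-p\|^2&=\langle y'-y,\,p'-p\rangle+\langle y-p,\,p'-p\rangle+\langle y'-p',\,p-p'\rangle\\&\le\|y'-y\|\,\|p'-p\|+\tfrac14\|p'-p\|^2+\tfrac14\|p'-p\|^2 .\end{aligned}$$

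So $\pi$ is $2$-Lipschitz on the segment. It maps the segment to a curve in $\mathcal M$ from $v$ to $z$ of length at most $2\|z-v\|$. $\square$

**Proof of Lemma 3.** We first bound the volume of small geodesic balls from below. For a unit-speed geodesic $\gamma$, the vector $u=\ddot\gamma(s)$ is normal at $\gamma(s)$. Lemma 1 with $z=\gamma(s+h)$ gives $h^2\|u\|^2+o(h^2)\le h^2\|u\|/\tau$, so $\|\ddot\gamma\|\le1/\tau$.

Fix $v\in\mathcal M$, put $r:=\varepsilon/2\le\tau/2$, and let $V$ be the closed ball of radius $r$ around $0$ in $T_v$. By Taylor's theorem, the exponential map satisfies

$$\|\exp_v(w)-v-w\|\le\frac{r^2}{2\tau}\le\frac r4\qquad\text{for all }w\in V.$$

Let $Q$ be the orthogonal projection onto $T_v$, and let $b\in T_v$ with $\|b\|\le3r/4$. The continuous map $w\mapsto b-Q(\exp_v(w)-v-w)$ sends $V$ into itself. By Brouwer's theorem it has a fixed point $w$, and then $Q(\exp_v(w)-v)=b$.

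Thus the image of the closed geodesic ball of radius $r$ around $v$ under $z\mapsto Q(z-v)$ contains a $d$-dimensional ball of radius $3r/4\ge\varepsilon/3$. This map is $1$-Lipschitz, so the geodesic ball has volume at least $\omega_d(\varepsilon/3)^d$.

If points of $\mathcal M$ have pairwise geodesic distances greater than $\varepsilon$, their closed geodesic balls of radius $r$ are disjoint. There are therefore at most $N_\varepsilon$ such points. Let $Z$ be a maximal set of this kind. Every point of $\mathcal M$ is within geodesic distance $\varepsilon$ of $Z$, and hence within Euclidean distance $\varepsilon$. $\square$

## References

[1] R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. In *International Conference on Learning Representations*, 2018.

[2] F. Aurenhammer. Power diagrams: properties, algorithms and applications. *SIAM Journal on Computing*, 16(1):78–96, 1987.

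[3] G. Balázs. Near-optimal delta-convex estimation of Lipschitz functions. arXiv:2511.15615, 2025.

[4] M. Chen, H. Jiang, W. Liao, and T. Zhao. Efficient approximation of deep ReLU networks for functions on low dimensional manifolds. In *Advances in Neural Information Processing Systems*, 2019.

[5] A. Cloninger and T. Klock. ReLU nets adapt to intrinsic dimensionality beyond the target domain. arXiv:2008.02545, 2020. Our numbering refers to the version with this title. A later version is titled *A deep network construction that adapts to intrinsic dimensionality beyond the domain*.

[6] R. A. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 63(4):469–478, 1989.

[7] H. Federer. Curvature measures. *Transactions of the American Mathematical Society*, 93(3):418–491, 1959.

[8] H. Liu, A. Havrilla, R. Lai, and W. Liao. Deep nonparametric estimation of intrinsic data structures by chart autoencoders: generalization error and robustness. arXiv:2303.09863, 2023.

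[9] T. Nagler and S. Langer. Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539, 2026.

[10] P. Niyogi, S. Smale, and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete & Computational Geometry*, 39:419–441, 2008.

[11] J. Schmidt-Hieber. Deep ReLU network approximation of functions on a manifold. arXiv:1908.00695, 2019.

[12] U. Shaham, A. Cloninger, and R. R. Coifman. Provable approximation properties for deep neural networks. *Applied and Computational Harmonic Analysis*, 44(3):537–557, 2018.

[13] Z. Shen, A. Havrilla, R. Lai, A. Cloninger, and W. Liao. Transformers for learning on noisy and task-level manifolds: approximation and generalization insights. arXiv:2505.03205, 2025.

[14] Z. Shi and W. Liao. Learning theory of transformers: local-to-global approximation via softmax partition of unity. arXiv:2605.08811, 2026.

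[15] A. Siahkamari, A. Gangrade, B. Kulis, and V. Saligrama. Piecewise linear regression via a difference of convex functions. arXiv:2007.02422, 2020.

[16] R. Verma, P. Mateo-Bernardó, D. Mas Montserrat, D. Bonet, M. Comajoan Cara, and A. G. Ioannidis. Random Voronoi networks. arXiv:2611.33875, 2026.

[17] L. P. Vlasov. Approximative properties of sets in normed linear spaces. *Russian Mathematical Surveys*, 28(6):1–66, 1973.

[18] M. Vlastelica, A. Paulus, V. Musil, G. Martius, and M. Rolínek. Differentiation of blackbox combinatorial solvers. In *International Conference on Learning Representations*, 2020. arXiv:1912.02175.

[19] Y. Wu and M. Maggioni. The Manifold-Index Model: provably and efficiently avoiding the statistical and computational curse of dimensionality. arXiv:2611.20275, 2026.

[20] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.
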